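\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dis}{\operatorname{Dis}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning to Be Followed in Unknown Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A moderator recommends actions to $n$ agents for $T$ rounds and sees only what they play. Each agent has at most $m$ actions, there are $M$ action profiles, and each agent acts on its posterior belief about the recommendations given to the others. Earlier work bounds the agents' incentive to deviate. We count the rounds in which anyone deviates. With bare action recommendations this count can be linear in $T$, even for best-responding agents in a $2\times2$ game. We show that attaching a payoff-irrelevant note to each recommendation removes this obstruction, and that no model of utilities is needed. If each agent uses an arbitrary unknown deterministic rule from beliefs to actions, the expected count can be held to $O(nM\log T)$, and the factor $\log T$ is necessary. It can also be held to $O(n(m+\log T)T^{1-1/(2m)})$, which is linear in the number of agents. If the rules have convex choice regions, or if the agents best respond or quantal respond and have no payoff-identical actions, a one-bit note makes the count polynomial in $n$, $m$ and $\log T$. In the latter case, with utilities in $[0,1]$, the same bound applies to the swap regret of the play that actually occurs.
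\end{abstract}

\section{Introduction}
\label{sec:intro}
Navigation apps, pricing assistants and similar platforms advise many users whose payoffs depend on one another. Such a platform can neither dictate actions nor see payoffs. Alanqary, Baba, Wu and Bayen~\cite{ABWB} model it as a moderator who announces a distribution over action profiles, draws a profile, tells each agent its own coordinate, and observes what is played. Each agent responds to the belief that the others will do as they are told. For $n$ agents and $M$ action profiles, they bound the total incentive to deviate over $T$ rounds by $O(nM\log T)$.

A small incentive to deviate is still an incentive. A best-responding agent acts on it, and the beliefs of the other agents are then wrong. So the regret bound does not show that anyone follows the recommendations, or that actual play is near an equilibrium. The revised version of~\cite{ABWB} points out this problem with beliefs and studies the agents' realized regret experimentally. The bound also presumes that agents compare expected utilities, which a platform serving people or opaque software can hardly take for granted. This leads to our question:
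\begin{center}
\emph{Can a moderator learn recommendations that all agents actually follow,\\ and what must it assume about how they decide?}
\end{center}

\paragraph{Our contributions}
We measure a moderator by its \emph{disobedience}, the expected number of rounds in which at least one agent deviates. This measure does not refer to utilities. When it is small, the belief that the others will comply is correct in almost every round. We address two issues:
\begin{itemize}
\item[-] \textbf{Compliance}: What must the moderator be able to say in order to be followed?
\item[-] \textbf{Learning}: How does disobedience scale with the horizon and the number of agents?
\end{itemize}
We first show that the protocol of~\cite{ABWB} is too narrow for this goal.

\begin{theorem}[Informal impossibility result]
Every moderator that sends only action recommendations has disobedience at least $T/11$ in some $2\times2$ game with best-responding agents.
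\end{theorem}

We therefore let the moderator attach a private \emph{note} to each recommendation. Notes have no effect on payoffs, and their distribution is announced truthfully. They only refine beliefs. With this one change, compliance can be learned without any assumption of rationality. Let $m$ be the largest number of actions of an agent.

\begin{theorem}[Informal bounds for arbitrary choice rules]
Suppose each agent's action is an unknown deterministic function of its belief, with no further restriction. With notes, the moderator can achieve disobedience $O(nM\log T)$, and it can achieve disobedience $O(n(m+\log T)T^{1-1/(2m)})$. Already for two agents, $\Omega(\log T)$ is unavoidable.
\end{theorem}

The first bound has the order of the regret bound in~\cite{ABWB}, but it counts deviations and allows discontinuous, nonconvex rules. The second replaces the factor $M$, which is exponential in $n$, by a linear dependence on $n$, at the price of a worse dependence on $T$. For the choice models of~\cite{ABWB} we get a polynomial bound in all parameters at once, and the note need only say ``firm'' or ``tentative''.

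\begin{theorem}[Informal bound for one-bit notes]
Suppose each agent either uses a deterministic rule with convex choice regions, or best responds or quantal responds and has no two payoff-identical actions. With one-bit notes, the moderator can achieve disobedience polynomial in $n$, $m$ and $\log T$.
\end{theorem}

This bound does not depend on the scale of payoffs or on any margin, and dominated actions are allowed. For utilities in $[0,1]$ it also bounds each agent's swap regret in realized play (Proposition~\ref{prop:regret}).

Our algorithms do not try to identify the game. They collect beliefs at which each agent is known to follow, until these beliefs nearly fit a common prior. The obstruction to a common prior is a zero-sum bet, and our basic algorithm searches the space of such bets instead of the space of utilities.

Throughout, agents are myopic and act on first-order beliefs, as in~\cite{ABWB}. We bound rounds and not running time. Apart from the factor $\log T$ for arbitrary rules, we do not claim that our rates are optimal.

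\subsection{Related work}
\paragraph{Learning from deviations}
The closest work is~\cite{ABWB}, which reduces regret minimization to a cutting-plane problem from contextual recommendation~\cite{Gollapudi}. Horizon-free bounds for that problem are now known~\cite{Cai,Sakaue}, but the reduction has dimension of order $nM$ and controls only incentives. Bei, Chen and Zhang~\cite{BCZ} find equilibria of hidden games from reported deviations, also by cutting the space of utilities. Our way of reading a hidden linear constraint from yes/no answers adapts ideas from Stackelberg learning~\cite{LCM} and from optimization with membership oracles~\cite{LSV}.

\paragraph{Calibration and behavior beyond expected utility}
Best responses to calibrated forecasts lead to correlated equilibrium~\cite{FV}. Phade and Anantharam~\cite{PA} extend this to prospect-theoretic agents. Their limits are described by convex hulls of choice regions and require signals richer than actions, as does persuasion of risk-conscious agents~\cite{AIL}. The certified vectors in Section~\ref{sec:notes} are built from the same convex hulls. Our contribution is to find them for unknown rules, with explicit bounds. Calibration methods, including decision calibration~\cite{Zhao}, forecast the opponents' whole profile, so their $\ell_1$ guarantees grow with $M$. Algorithm~\ref{alg:buckets} avoids this by discretizing the agent's own mixed action. It is related in spirit to the one-dimensional predictor of~\cite{ACRS}.

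\paragraph{Duality and common priors}
The link between common priors and bets is due to Morris~\cite{Morris} and Samet~\cite{Samet}. Lipman~\cite{Lipman} showed that rare events can reconcile finite-order beliefs with a common prior, and our tentative notes play a similar role. Testing a dual vector against a product distribution goes back to Hart and Schmeidler~\cite{HS}. Papadimitriou and Roughgarden~\cite{PR} turned it into an algorithm for known utilities, and the outer loop of Algorithm~\ref{alg:poly} follows their scheme.

\section{Model and preliminaries}
\label{sec:model}
There are $n\ge2$ agents. Agent $i$ has a set $A_i$ of $m_i\ge2$ actions. Let $A=\prod_iA_i$, $A_{-i}=\prod_{j\ne i}A_j$, $m=\max_im_i$ and $M=|A|$. For a nonnegative vector $y$, let $|y|$ be the sum of its entries. When the agent $i$ is clear, $x(a,\cdot)\in\R^{A_{-i}}$ is the slice of $x\in\R^A$ at $a_i=a$. Likewise, $e_a\otimes y\in\R^A$ has slice $y$ at $a$ and is zero elsewhere.

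\paragraph{Recommendations with notes.}
The moderator knows the action sets and the horizon $T\ge2$. In each round it announces a \emph{mechanism}, which is a finitely supported distribution over pairs $(\ba,\boldsymbol s)$ of a profile $\ba\in A$ and notes $\boldsymbol s=(s_1,\dots,s_n)$. It draws a pair and shows $(a_i,s_i)$ to agent $i$. The agent's \emph{belief} $y\in\Delta(A_{-i})$ is the conditional law of $\ba_{-i}$ given $(a_i,s_i)$. The agent plays an action $a_i^\star$, and the moderator observes $\ba^\star$. The agent \emph{follows} if $a_i^\star=a_i$.

A mechanism is \emph{direct} if its notes are constant, which is the protocol of~\cite{ABWB}. It is \emph{one-bit} if $s_i\in\{0,1\}$ for all $i$. For any nonnegative $y\neq0$, the direct mechanism $e_a\otimes y/|y|$ recommends $a$ to agent $i$ and gives it the belief $y/|y|$. We call one such round a \emph{probe} of agent $i$ at $(a,y)$.

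\paragraph{Choice models.}
Our first model places no restriction on how beliefs are turned into actions.

\begin{definition}[Deterministic agent]
Agent $i$ is deterministic if there is a function $f_i:\Delta(A_{-i})\to A_i$ such that it plays $f_i(y)$ whenever its belief is $y$.
\end{definition}

The rule $f_i$ is unknown to the moderator, and one probe evaluates it at any chosen belief. Our second model has more structure but allows random behavior.

\begin{definition}[Polyhedral agent]
Agent $i$ is polyhedral if there are nonzero vectors $w_i(a,b)\in\R^{A_{-i}}$, for $a\ne b$ in $A_i$, such that $\varphi_i(a,y)=\max_{b\ne a}\ip{w_i(a,b)}{y}$ has the following properties.
\begin{itemize}
\item[(P1)] For every belief $y$, some action $a$ has $\varphi_i(a,y)\le0$.
\item[(P2)] If $\varphi_i(a,y)<0$, the agent follows the recommendation $a$ at belief $y$.
\item[(P3)] If $\varphi_i(a,y)>0$, it deviates with probability at least $1/2$, whatever the history.
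\end{itemize}
\end{definition}

For a utility function $u_i$, a \emph{best-response} agent plays an action of maximal expected utility, with ties broken arbitrarily. A \emph{quantal-response} agent, in the sense of~\cite{ABWB}, draws among the actions that are at least as good as the recommended one. The weight of an action is $\exp(\beta\cdot\text{gain})$ for some $\beta\ge0$.

\begin{lemma}
\label{lem:examples}
The following agents are polyhedral.
\begin{itemize}
\item[(a)] Best-response and quantal-response agents whose vectors $u_i(a,\cdot)$, $a\in A_i$, are distinct.
\item[(b)] Deterministic agents whose choice regions $f_i^{-1}(a)$ are all convex.
\end{itemize}
\end{lemma}

\paragraph{Disobedience.}
The disobedience of a moderator is
\[
\Dis=\E\,\bigl|\{t\le T:\ \ba^{\star(t)}\ne\ba^{(t)}\}\bigr|.
\]
When the agents have utilities, it controls how well they actually fare.

\begin{proposition}
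\label{prop:regret}
Suppose agent $i$ best responds or quantal responds, with $u_i$ taking values in $[0,1]$. For every moderator and every map $\sigma:A_i\to A_i$,
\[
\E\sum_{t=1}^T\Bigl(u_i\bigl(\sigma(a_i^{\star(t)}),\ba_{-i}^{\star(t)}\bigr)-u_i\bigl(\ba^{\star(t)}\bigr)\Bigr)\le4\Dis .
\]
\end{proposition}

Lemma~\ref{lem:examples} and Proposition~\ref{prop:regret} are proved in Appendix~\ref{app:model}.

\section{Compliance}
\label{sec:compliance}
We first show why direct mechanisms fail, and then give the construction that all our algorithms use to obtain compliance.

\subsection{Compliance under direct mechanisms}
For $\theta\in[1/3,2/3]$, let $G_\theta$ be the game with $A_1=A_2=\{0,1\}$ and
\[
u_1(\ba)=a_1(a_2-\theta),\qquad u_2(\ba)=a_2(\tfrac12-a_1).
\]
Given a mechanism, let $q$ be the probability that agent 1's belief assigns to $a_2=1$. Let $b$ be the probability that some agent's recommendation is not a best response to its belief.

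\begin{lemma}
\label{lem:pennies}
In $G_\theta$, every mechanism, with or without notes, satisfies $b\ge\frac13\E|q-\theta|$.
\end{lemma}
\begin{proof}
Let $r$ be the probability that agent 2's belief assigns to $a_1=1$. By iterated expectations,
\[
\E\bigl[(a_1-\tfrac12)(q-\theta)\bigr]=\E\bigl[(a_1-\tfrac12)(a_2-\theta)\bigr]=-\E\bigl[(a_2-\theta)(\tfrac12-r)\bigr].
\]
The variable $(a_1-\frac12)(q-\theta)$ equals $|q-\theta|/2$ when $a_1$ is a best response, and is always at least $|q-\theta|/2-1$. The variable $(a_2-\theta)(\frac12-r)$ is nonnegative when $a_2$ is a best response, and is always at least $-1/2$. Adding their expectations gives $0\ge\frac12\E|q-\theta|-\frac32b$.
\end{proof}

\begin{theorem}
\label{thm:direct}
For every $T$ and every moderator that uses only direct mechanisms, there is a $\theta$ such that best-response agents in $G_\theta$ give $\Dis\ge T/11$. This holds for every tie-breaking rule.
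\end{theorem}
\begin{proof}
Fix a direct mechanism with $b<1/11$, and let $\pi_{i,a}=\Pr(a_i=a)$. Action $0$ is optimal for agent 2 only if it assigns probability at least $1/2$ to $a_1=1$. Hence $\pi_{2,0}\le b+2\pi_{1,1}$. In the same way,
\[
\pi_{1,0}\le b+3\pi_{2,0},\qquad\pi_{2,1}\le b+2\pi_{1,0},\qquad\pi_{1,1}\le b+3\pi_{2,1}.
\]
Chaining two consecutive inequalities gives $1-\pi_{i,a}\le4b+6\pi_{i,a}$ for all $i$ and $a$. So $\pi_{i,a}>1/11>b$. In a direct mechanism the belief is determined by the recommendation, so a suboptimal recommendation $a$ to agent $i$ would force $b\ge\pi_{i,a}$. Therefore $b=0$, and Lemma~\ref{lem:pennies} gives $\pi_{2,1}=\E q=\theta$.

Now draw $\theta$ uniformly from $[1/3,2/3]$. Once its random seed is fixed, the moderator can use only finitely many mechanisms in $T$ rounds, because there are finitely many histories. Almost surely none of them has $\pi_{2,1}=\theta$. Every round then has a deviation with probability at least $1/11$.
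\end{proof}

\subsection{Compliance with notes}
\label{sec:notes}
In $G_\theta$ the agents cannot both be strictly willing to follow all the time. Notes let the moderator confine the failure to a rare event. It can tilt one agent's belief by means of a few extra profiles, and on those profiles tell the other agent that its recommendation is tentative. We now make this general.

\begin{definition}[Certified vector]
A vector $Y\in\R^A$ is certified for agent $i$ if it is given as a finite sum $Y=\sum_ke_{a^k}\otimes y^k$, where each $y^k\ne0$ is nonnegative and agent $i$ surely follows the recommendation $a^k$ at the belief $y^k/|y^k|$.
\end{definition}

Sums and positive multiples of certified vectors are certified. Each agent has its own certified vectors, and it suffices to find one per agent so that they are all close together.

\begin{lemma}
\label{lem:glue}
Let $Y_i$ be certified for agent $i$, for $i\in[n]$, with some $Y_i\neq0$. Let $x\in\R^A$ be arbitrary. There is a mechanism under which all agents follow, except with probability at most
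\[
\frac{\sum_i\|Y_i-x\|_1}{\max_i|Y_i|}.
\]
If the actions $a^k$ in the sum for each $Y_i$ are distinct, the mechanism can be taken to be one-bit.
\end{lemma}
\begin{proof}
Let $\bar x(\ba)=\max_iY_i(\ba)$. Draw $(\ba,U)$ uniformly from $\{(\ba,U):0\le U\le\bar x(\ba)\}$ and recommend $\ba$. For agent $i$, cut $[0,Y_i(\ba)]$ into consecutive intervals, the $k$th of length $\mathbf 1[a_i=a^k]\,y^k(\ba_{-i})$. Send the note $k$ if $U$ lies in the $k$th interval, and the note ``tentative'' if $U>Y_i(\ba)$.

The probability of profile $\ba$ together with note $k$ for agent $i$ is $\mathbf 1[a_i=a^k]\,y^k(\ba_{-i})/|\bar x|$. So the agent's belief at note $k$ is exactly $y^k/|y^k|$, and it follows. Some agent gets a tentative note only if $U>\min_iY_i(\ba)$. This has probability
\[
\frac1{|\bar x|}\sum_{\ba}\Bigl(\max_iY_i(\ba)-\min_iY_i(\ba)\Bigr)\le\frac{\sum_i\|Y_i-x\|_1}{\max_i|Y_i|}.
\]
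If the $a^k$ are distinct, the recommendation determines $k$, so all notes $k$ can be replaced by ``firm''.
\end{proof}

\section{Algorithms for arbitrary choice rules}
\label{sec:arbitrary}
In this section all agents are deterministic. Each algorithm probes the agents until it has certified vectors that are close, and then repeats the mechanism of Lemma~\ref{lem:glue}. We charge every probe as a round with a deviation. We use the following standard form of the center-of-gravity method, proved in Appendix~\ref{app:arbitrary}.

\begin{lemma}
\label{lem:cutter}
Let $P$ be a nonempty polytope of dimension at most $N$, and let $0<\epsilon\le C$. There is a procedure, the \emph{cutter on $P$}, that proposes points $\lambda_1,\lambda_2,\ldots\in P$ with the following guarantee. Suppose each $\lambda_s$ is answered by an affine function $v_s:P\to[-C,C]$ with $v_s(\lambda_s)\le0$. Then after at most $1+3N\ln(2C/\epsilon)$ proposals, it returns a convex combination of the $v_s$ that is at most $\epsilon$ everywhere on $P$.
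\end{lemma}

\subsection{Logarithmic disobedience}
A \emph{bet} is a tuple $g=(g_1,\dots,g_n)$ of vectors $g_i\in[-1,1]^A$ with $\sum_ig_i=0$. Bets are only a device of the algorithm, and nothing is ever paid. The key observation is that for every bet, some agent has a belief at which none of its actions wins in expectation. A probe at that belief yields a cut, whichever action the agent chooses.

\begin{algorithm}[h]
\caption{Cutting the space of bets}
\label{alg:bets}
\KwIn{accuracy $\epsilon\in(0,1]$}
\While{the cutter on the polytope of bets has not returned}{
  Receive a bet $g$\;
  Find an agent $i$ and a belief $y$ with $\ip{g_i(a,\cdot)}{y}\le0$ for all $a\in A_i$\;
  Evaluate $a=f_i(y)$ and answer with the function $g'\mapsto\ip{g'_i}{e_a\otimes y}$\;
}
Write the returned convex combination as $g'\mapsto\sum_i\ip{g_i'}{Y_i}$ and output $Y_1,\dots,Y_n$\;
\end{algorithm}

\begin{proposition}
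\label{prop:bets}
Algorithm~\ref{alg:bets} makes at most $1+3nM\ln(2/\epsilon)$ evaluations. Each output $Y_i$ is certified for agent $i$, we have $\sum_i|Y_i|=1$, and $\|Y_i-Y_j\|_1\le\epsilon$ for all $i,j$.
\end{proposition}
\begin{proof}
We first check that the required belief exists. By the minimax theorem,
\[
\nu_i:=\min_{y\in\Delta(A_{-i})}\max_{a\in A_i}\ip{g_i(a,\cdot)}{y}
=\max_{p_i\in\Delta(A_i)}\min_{y\in\Delta(A_{-i})}\ip{g_i}{p_i\otimes y}.
\]
Take a maximizer $p_i$ for each $i$, and let $p$ be their product. Then $\sum_i\nu_i\le\sum_i\ip{g_i}{p}=0$, so some $\nu_i\le0$.

Each answer takes values in $[-1,1]$ and is nonpositive at $g$. Lemma~\ref{lem:cutter} therefore bounds the number of evaluations. The vector $Y_i$ collects the terms $e_{f_i(y)}\otimes y$ of agent $i$ with their convex weights. So it is certified, and the masses sum to one. Finally, $\sum_k\ip{g_k}{Y_k}\le\epsilon$ for every bet. For $i\neq j$, take $g_i=-g_j=\operatorname{sign}(Y_i-Y_j)$ and all other $g_k=0$. This gives $\|Y_i-Y_j\|_1\le\epsilon$.
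\end{proof}

\begin{theorem}
\label{thm:log}
There is a moderator with $\Dis\le3nM\ln(2n^2T)+2$ for all deterministic agents. In particular, $\Dis=O(nM\log T)$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:bets} with $\epsilon=1/(n^2T)$, and apply Lemma~\ref{lem:glue} with $x=Y_1$. Since $\max_i|Y_i|\ge1/n$, each later round has a deviation with probability at most $n^2\epsilon=1/T$. For the last claim we may assume $n\le T$, because $\Dis\le T$.
\end{proof}

The dependence on $T$ cannot be improved. The proof is in Appendix~\ref{app:arbitrary}.

\begin{theorem}
\label{thm:lower}
There is a constant $c>0$ such that, for all sufficiently large $T$ and every moderator, some pair of deterministic agents with $m_1=4$ and $m_2=2$ gives $\Dis\ge c\log T$.
\end{theorem}

\subsection{Disobedience linear in the number of agents}
The factor $M$ in Theorem~\ref{thm:log} is the dimension of a single agent's bet. It might seem unavoidable, since an arbitrary rule can depend on every coordinate of the belief. It can be removed by working with a grid on the agent's own mixed actions.

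\begin{theorem}
\label{thm:linear}
There is a moderator with $\Dis=O\bigl(n(m+\log T)\,T^{1-1/(2m)}\bigr)$ for all deterministic agents.
\end{theorem}

Fix an integer $k\ge6m$, and put $\epsilon=m/k$ and $K=(k+1)^{m-1}$. Let $P_i\subset\Delta(A_i)$ consist of the distributions whose entries are multiples of $1/k$. Then $|P_i|\le K$, and every distribution on $A_i$ is within $\ell_1$ distance $\epsilon$ of $P_i$. The next lemma says that if each grid point is paired with a belief, in any way at all, then some mixture of the pairs is nearly certified.

\begin{lemma}
\label{lem:extract}
Given beliefs $y_p\in\Delta(A_{-i})$ for all $p\in P_i$, the moderator can use $O(mK\log k)$ probes to find $\mu\in\Delta(P_i)$ and a vector $Z$, certified for agent $i$, with $\bigl\|Z-\sum_p\mu_p\,p\otimes y_p\bigr\|_1\le2\epsilon$.
\end{lemma}
\begin{proof}
Consider two auxiliary deterministic agents. The first has action set $A_i$, and at a belief $z\in\Delta(P_i)$ it plays $f_i(\sum_pz_py_p)$. One probe of agent $i$ evaluates this rule. The second has action set $P_i$, and it plays a grid point nearest to its belief in $\Delta(A_i)$.

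Apply Proposition~\ref{prop:bets} to this pair with accuracy $\epsilon/4$. This takes $O(mK\log k)$ probes and gives $Z_1,Z_2\in\R^{A_i\times P_i}$ with $|Z_2|\ge1/4$. Divide both by $|Z_2|$, so that $|Z_2|=1$ and $\|Z_1-Z_2\|_1\le\epsilon$. Let $\mu$ be the marginal of $Z_2$ on $P_i$. Since $Z_2$ is certified for the second agent, it is within $\epsilon$ of $\sum_p\mu_p\,p\otimes e_p$.

Now apply the linear map $e_a\otimes e_p\mapsto e_a\otimes y_p$. It does not increase $\ell_1$ distances, and it sends $Z_1$ to a vector $Z$ that is certified for agent $i$.
\end{proof}

The weights $\mu$ differ from one agent to another, whereas Lemma~\ref{lem:glue} needs a common target. Algorithm~\ref{alg:buckets} reconciles them. Each agent has one bucket per grid point, and the moderator always refills a bucket that is empty.

\begin{algorithm}[h]
\caption{Filling empty buckets}
\label{alg:buckets}
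Set $X\gets0$, and set $Y_i\gets0$ and $c_{i,p}\gets0$ for all $i\in[n]$ and $p\in P_i$\;
\For{$t=1,\dots,S:=Kk$}{
  For each $i$, choose $p_i\in P_i$ with $c_{i,p_i}=0$\;
  $X\gets X+\bigotimes_ip_i$\;
  \For{$i=1,\dots,n$}{
    $c_{i,p_i}\gets1$ and $y_{i,p_i}\gets\bigotimes_{j\ne i}p_j$\;
    \If{$c_{i,p}>0$ for all $p\in P_i$}{
      Apply Lemma~\ref{lem:extract} to $(y_{i,p})_{p\in P_i}$ to get $\mu$ and $Z$\;
      Let $s$ be the largest number with $s\mu_p\le c_{i,p}$ for all $p$\;
      $Y_i\gets Y_i+sZ$, and $c_{i,p}\gets c_{i,p}-s\mu_p$ for all $p$\;
    }
  }
}
Output $X$ and $Y_1,\dots,Y_n$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Take $k=\lfloor T^{1/(2m)}\rfloor-1$. If $k<6m$, then $T\le7m\,T^{1-1/(2m)}$ and the bound is trivial. So assume $k\ge6m$, and run Algorithm~\ref{alg:buckets}. By the choice of $s$, every agent has an empty bucket at the start of each iteration.

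Fix an agent $i$. Each iteration adds the same vector $\bigotimes_jp_j$ to $X$ and to the bucket contents $\sum_pc_{i,p}\,p\otimes y_{i,p}$. Each application of Lemma~\ref{lem:extract} removes a vector of mass $s$ from the contents, and adds to $Y_i$ a certified vector within $2\epsilon s$ of it. The total mass removed is at most $S$, and at most $K\le\epsilon S$ remains at the end. Hence $\|Y_i-X\|_1\le3\epsilon S$. Since $|X|=S$ and $\epsilon\le1/6$, we also have $|Y_i|\ge S/2$.

By Lemma~\ref{lem:glue}, each later round has a deviation with probability at most $6n\epsilon$. These rounds contribute $6nmT/k=O(nm\,T^{1-1/(2m)})$. The number of probes is
\[
O(nS\cdot mK\log k)=O\bigl(nm(k+1)^{2m-1}\log k\bigr)=O\bigl(n\,T^{1-1/(2m)}\log T\bigr).\qedhere
\]
\end{proof}

\section{Algorithm for one-bit notes}
\label{sec:poly}
We now turn to polyhedral agents. By Lemma~\ref{lem:examples}, the result covers convex choice rules and both choice models of~\cite{ABWB}.

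\begin{theorem}
\label{thm:poly}
There is a randomized moderator that uses only one-bit mechanisms and has
\[
\Dis=O\bigl(n^7m^{10}\log^4(nmT)\bigr)
\]
for all polyhedral agents. The implied constant is absolute.
\end{theorem}

Each agent has fewer than $m^2$ constraints $w_i(a,b)$, but each constraint has exponentially many coordinates and an unknown scale. We never learn these coordinates. For each action that we use, we find one belief at which the action is safely accepted. Measuring the constraints relative to that belief fixes their scale, and lets us evaluate them on any distribution.

\subsection{Tests, anchors and constraints}
Set
\[
\delta=\frac1{13n^2mT},\quad\rho=(3n+2)\delta,\quad R=2n^2m^4T,\quad\gamma=(2Rm)^{-n},\quad\Gamma=\frac2{\delta\gamma},\quad\Lambda=\Gamma^m .
\]
Let $L=\log\Lambda=O(nm\log(nmT))$.

\paragraph{Tests.}
A \emph{test} of $(a,y)$ repeats the probe at $(a,y)$ for $\kappa$ rounds, and accepts if the agent follows every time. We fix $\kappa$ later. By (P2), rejection implies $\varphi_i(a,y)\ge0$. We call a test \emph{wrong} if it accepts although $\varphi_i(a,y)>0$. By (P3), this has probability at most $2^{-\kappa}$.

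\paragraph{Random tilts.}
A \emph{tilt} for agent $i$ is a vector $q=\bigotimes_{j\ne i}q_j$, where all entries of all $q_j\in\R^{A_j}$ are independent and uniform on $\{1,\dots,R\}/(Rm)$. Note that $|q|\le1$. A tilt moves any belief away from any fixed hyperplane. The proof is in Appendix~\ref{app:poly}.

\begin{lemma}
\label{lem:tilt}
Fix $h,y\in\R^{A_{-i}}$ and $\eta>0$. With probability at least $1-n/R$,
\begin{equation}
\label{eq:tilt}
|\ip h{y+\eta q}|\ge\eta\gamma\|h\|_\infty .
\end{equation}
\end{lemma}

\paragraph{Anchors and stored constraints.}
For each agent $i$, the moderator keeps a set $B_i\subseteq A_i$. Each $a\in B_i$ has an \emph{anchor} $z_a\ge0$ with $|z_a|\le2$ and $\varphi_i(a,z_a)<0$. Dropping the index $i$, define
\[
\ell_{a,b}=\frac{w_i(a,b)}{|\ip{w_i(a,b)}{z_a}|},\qquad\psi_a(y)=\max_{b\ne a}\ip{\ell_{a,b}}y .
\]
Then $\psi_a(y)$ has the same sign as $\varphi_i(a,y)$. Since $\ip{\ell_{a,b}}{z_a}=-1$ for every $b$,
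\begin{equation}
\label{eq:shift}
\psi_a(y+tz_a)=\psi_a(y)-t .
\end{equation}
We maintain the invariant that $\|\ell_{a,b}\|_\infty\le\Gamma^j\le\Lambda$ if $a$ is the $j$th action added to $B_i$.

The moderator also keeps a set $C_{i,a}\subseteq\{\ell_{a,b}:b\ne a\}$ of \emph{stored constraints}. Storing $\ell$ means being able to estimate $\ip\ell v$ within $\delta$, for any $v\in\Delta(A_{-i})$, using $O(L)$ tests.

\begin{lemma}
\label{lem:tools}
Assume that no test is wrong and that \eqref{eq:tilt} holds wherever it is invoked below.
\begin{itemize}
\item[(a)] Let $a\in B_i$, $y\ge0$ with $|y|\le2$, and $\alpha\in(0,1]$. Then $\max\{\psi_a(y),0\}$ can be estimated within $\alpha$ using $O(\log(\Lambda/\alpha))$ tests.
\item[(b)] Suppose a belief $y$ has $\psi_a(y)\ge\delta$ for all $a\in B_i$. Then a new action can be added to $B_i$ using at most $m$ tests.
\item[(c)] Suppose $a\in B_i$, and $y\ge0$ has $|y|\le1$, $\psi_a(y)\ge\rho+2\delta$, and $\ip\ell y\le\rho$ for all $\ell\in C_{i,a}$. Then a new constraint can be stored in $C_{i,a}$.
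\end{itemize}
Parts (b) and (c) each draw one tilt and invoke \eqref{eq:tilt} for at most $m^2$ vectors.
\end{lemma}
\begin{proof}
(a) By \eqref{eq:shift}, acceptance of $(a,y+tz_a)$ implies $\psi_a(y)\le t$, and rejection implies $\psi_a(y)\ge t$. Bisect on $t\in[0,2\Lambda]$.

(b) Let $j=|B_i|$, $\eta=\delta\Gamma^{-j}/2$ and $z=y+\eta q$. By the invariant, $\psi_a(z)\ge\delta/2>0$ for all $a\in B_i$. Invoke \eqref{eq:tilt} for all the vectors $w_i(a,b)$. They are nonzero, so $\varphi_i(a,z)\neq0$ for every $a$. By (P1), some $a\notin B_i$ has $\varphi_i(a,z)<0$, and testing each action outside $B_i$ finds one. Give it the anchor $z$. By \eqref{eq:tilt}, $\|\ell_{a,b}\|_\infty\le1/(\eta\gamma)=\Gamma^{j+1}$.

(c) Let $\eta=\delta/(2\Lambda)$, $\tau=\eta\gamma$ and $y'=y+\eta q$. Let $\ell=\ell_{a,b}$ attain the maximum in $\psi_a(y')$. Then $\ip\ell{y'}\ge\rho+3\delta/2$, while every stored constraint is at most $\rho+\delta/2$ at $y'$. So $\ell\notin C_{i,a}$.

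Invoke \eqref{eq:tilt} for all differences $\ell_{a,b'}-\ell_{a,b''}$. It gives $\ip{\ell-\ell_{a,b'}}{y'}\ge\tau\|\ell-\ell_{a,b'}\|_\infty$ for every $b'$. Hence $\ell$ also attains the maximum at $y'+\tau v$, for every belief $v$. That maximum is positive, because $\tau\Lambda\le\delta/2$. Therefore
\[
\ip\ell v=\bigl(\psi_a(y'+\tau v)-\psi_a(y')\bigr)/\tau .
\]
Part (a) with $\alpha=\delta\tau/2$ estimates this within $\delta$. It uses $O(L)$ tests, since $1/\tau=\Gamma\Lambda$. So the moderator stores $\ell$ by remembering $y'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}
Initially all sets are empty. We apply Lemma~\ref{lem:tools}(b) once per agent, at any belief, so that each $B_i$ is nonempty. We then repeat the phase in Algorithm~\ref{alg:poly} until it produces an output. Let $\mathcal C$ be the disjoint union of all the sets $C_{i,a}$. All cutters run with accuracy $\delta$, and all answers given to them are bounded by $2\Lambda$. If $\mathcal C$ is empty, we skip the outer loop and let $x$ be any distribution on $\prod_iB_i$.

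\begin{algorithm}[h]
\caption{One phase}
\label{alg:poly}
\While{the outer cutter, on $\Delta(\mathcal C)$, has not returned}{
  Receive $\lambda$, and start a new inner cutter on $\Delta(B_i)$ for each $i$\;
  \Repeat{$\ip{p_i}{g_i}\le3\delta$ for all $i$}{
    Let $p_i$ be the current proposal of inner cutter $i$, and $p_{-i}=\bigotimes_{j\neq i}p_j$\;
    For all $i$, $a\in B_i$ and $\ell\in C_{i,a}$, compute an estimate $\tilde\ell$ of $\ip\ell{p_{-i}}$ within $\delta$\;
    Set $g_i(a)\gets\sum_{\ell\in C_{i,a}}\lambda_\ell\tilde\ell$\;
    \If{some agent $i$ has $\ip{p_i}{g_i}>3\delta$}{
      Answer its inner cutter with $p'\mapsto3\delta-\ip{p'}{g_i}$\;
      If that cutter returns, add an action to $B_i$ (Step 1) and end the phase\;
    }
  }
  Answer the outer cutter with $\lambda'\mapsto\sum_{i,a}\sum_{\ell\in C_{i,a}}\lambda'_\ell\,p_i(a)\tilde\ell-3n\delta$\;
}
Let $x$ be the mixture of the products $\bigotimes_ip_i$ with the weights returned by the outer cutter\;
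Estimate $\max\{\psi_a(x(a,\cdot)),0\}$ within $\delta$, for all $i$ and $a\in B_i$\;
If some estimate exceeds $\rho+3\delta$, store a new constraint (Step 2) and end the phase\;
Otherwise output $x$\;
\end{algorithm}

Every answer in Algorithm~\ref{alg:poly} is nonpositive at the point that was proposed, so Lemma~\ref{lem:cutter} applies. In Steps 1--4 we work under the assumption of Lemma~\ref{lem:tools}.

\paragraph{Step 1: An inner cutter returns.}
Suppose the cutter of agent $i$ returns weights $\mu_s$. Let $g_i^s$ and $p_{-i}^s$ be the data of its $s$th answer, and put $y=\sum_s\mu_sp^s_{-i}$. Lemma~\ref{lem:cutter} gives $\sum_s\mu_sg_i^s(a)\ge2\delta$ for every $a\in B_i$. The estimates are accurate to $\delta$, and $\sum_{\ell\in C_{i,a}}\lambda_\ell\le1$. Hence
\[
\sum_{\ell\in C_{i,a}}\lambda_\ell\ip\ell y\ge\delta\qquad\text{for all }a\in B_i .
\]
It follows that $\psi_a(y)\ge\delta$ for all $a\in B_i$, and Lemma~\ref{lem:tools}(b) adds a new action.

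\paragraph{Step 2: The outer cutter returns.}
Evaluate the returned combination at the vertex of $\Delta(\mathcal C)$ that corresponds to $\ell\in C_{i,a}$. The weighted average of $p_i(a)\tilde\ell$ is at most $(3n+1)\delta$. Accounting for the estimation error,
\[
\ip\ell{x(a,\cdot)}\le(3n+2)\delta=\rho .
\]
If the estimate for some $(i,a)$ exceeds $\rho+3\delta$, then $\psi_a(x(a,\cdot))\ge\rho+2\delta$. Lemma~\ref{lem:tools}(c) then stores a new constraint.

\paragraph{Step 3: The output is followed.}
Suppose the phase outputs $x$. Then $x$ is supported on $\prod_iB_i$, and $\psi_a(x(a,\cdot))\le\rho+4\delta$ for all $i$ and $a\in B_i$. Define
\[
Y_i=\sum_{a\in B_i}e_a\otimes\bigl(x(a,\cdot)+(\rho+5\delta)z_a\bigr).
\]
By \eqref{eq:shift} and (P2), $Y_i$ is certified for agent $i$, with one term per action. Also $|Y_i|\ge1$, and
\[
\sum_i\|Y_i-x\|_1\le2nm(3n+7)\delta\le13n^2m\delta=1/T .
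\]
Lemma~\ref{lem:glue} gives a one-bit mechanism that all agents follow except with probability $1/T$. The moderator uses it in all remaining rounds.

\paragraph{Step 4: The number of tests.}
Every phase but the last adds an action or a constraint. There are at most $nm$ actions and $nm(m-1)$ constraints. So there are at most $nm^2$ phases, and at most $nm^2$ tilts are drawn. By Lemma~\ref{lem:cutter}, a phase has $O(nm^2L)$ outer iterations, and each of these has $O(nmL)$ inner iterations. An inner iteration estimates at most $nm^2$ constraints, using $O(L)$ tests for each. The total number of tests is therefore at most some
\[
Q=O(n^4m^7L^3)=O\bigl(n^7m^{10}\log^3(nmT)\bigr).
\]

\paragraph{Step 5: The probability of failure.}
Take $\kappa=\lceil\log_2(2QT)\rceil$. The counts in Step 4 are valid up to the first wrong test or failure of \eqref{eq:tilt}. The vectors for which \eqref{eq:tilt} is invoked are determined before the tilt is drawn. By a union bound, a failure occurs with probability at most
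\[
Q\,2^{-\kappa}+nm^2\cdot m^2\cdot\frac nR\le\frac1T .
\]
This event contributes at most $1$ to $\Dis$. Otherwise there are at most $\kappa Q$ probes, and the remaining rounds contribute at most $1$ in expectation. Thus $\Dis\le\kappa Q+2=O(n^7m^{10}\log^4(nmT))$. \qed

\begin{thebibliography}{99}
\bibitem{ABWB} A.~Alanqary, Z.~Baba, M.~Wu, and A.~M. Bayen. Learning to recommend in unknown games. arXiv:2602.16998, 2026.
\bibitem{AIL} J.~Anunrojwong, K.~Iyer, and D.~Lingenbrink. Persuading risk-conscious agents: A geometric approach. \emph{Operations Research}, 2024.
\bibitem{ACRS} E.~R. Arunachaleswaran, N.~Collina, A.~Roth, and M.~Shi. An elementary predictor obtaining $2\sqrt T+1$ distance to calibration. In \emph{SODA}, 2025.
\bibitem{BCZ} X.~Bei, N.~Chen, and S.~Zhang. On the complexity of trial and error. In \emph{STOC}, 2013.
\bibitem{Cai} Y.~Cai et al. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
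\bibitem{FV} D.~P. Foster and R.~V. Vohra. Calibrated learning and correlated equilibrium. \emph{Games and Economic Behavior}, 1997.
\bibitem{Gollapudi} S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme, and J.~Schneider. Contextual recommendations and low-regret cutting-plane algorithms. In \emph{NeurIPS}, 2021.
\bibitem{Grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 1960.
\bibitem{HS} S.~Hart and D.~Schmeidler. Existence of correlated equilibria. \emph{Mathematics of Operations Research}, 1989.
\bibitem{LSV} Y.~T. Lee, A.~Sidford, and S.~Vempala. Efficient convex optimization with membership oracles. In \emph{COLT}, 2018.
\bibitem{LCM} J.~Letchford, V.~Conitzer, and K.~Munagala. Learning and approximating the optimal strategy to commit to. In \emph{SAGT}, 2009.
\bibitem{Lipman} B.~L. Lipman. Finite order implications of common priors. \emph{Econometrica}, 2003.
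\bibitem{Morris} S.~Morris. Trade with heterogeneous prior beliefs and asymmetric information. \emph{Econometrica}, 1994.
\bibitem{PR} C.~H. Papadimitriou and T.~Roughgarden. Computing correlated equilibria in multi-player games. \emph{Journal of the ACM}, 2008.
\bibitem{PA} S.~R. Phade and V.~Anantharam. Learning in games with cumulative prospect theoretic preferences. \emph{Dynamic Games and Applications}, 2023.
\bibitem{Sakaue} S.~Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
\bibitem{Samet} D.~Samet. Common priors and separation of convex sets. \emph{Games and Economic Behavior}, 1998.
\bibitem{Zhao} S.~Zhao, M.~Kim, R.~Sahoo, T.~Ma, and S.~Ermon. Calibrating predictions to decisions: A novel approach to multi-class calibration. In \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix

\section{Omitted proofs from Section~\ref{sec:model}}
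\label{app:model}
\subsection{Proof of Lemma~\ref{lem:examples}}
(a) Take $w_i(a,b)=u_i(b,\cdot)-u_i(a,\cdot)$, which is nonzero. A best response satisfies (P1). If $\varphi_i(a,y)<0$, no other action is as good as $a$, so both kinds of agent follow. If $\varphi_i(a,y)>0$, a best-response agent deviates. A quantal-response agent gives weight $1$ to $a$ and weight at least $1$ to a better action, so it deviates with probability at least $1/2$.

(b) For each pair $a\neq b$ we choose a nonzero $w_i(a,b)=-w_i(b,a)$ that is nonpositive on $f_i^{-1}(a)$ and nonnegative on $f_i^{-1}(b)$. If both regions are nonempty, they are disjoint convex sets, so a hyperplane in the affine hull of the simplex weakly separates them. An affine function on the simplex is the restriction of a linear one, which gives $w_i(a,b)$. If a region is empty, the all-ones vector with a suitable sign works.

Now $\varphi_i(f_i(y),y)\le0$ for all $y$, which gives (P1) and (P3). If $f_i(y)=b\ne a$, then $\varphi_i(a,y)\ge\ip{w_i(a,b)}y\ge0$, which gives (P2). \qed

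\subsection{Proof of Proposition~\ref{prop:regret}}
Let $D(\ba)=u_i(\sigma(a_i),\ba_{-i})-u_i(\ba)\in[-1,1]$, and condition on the history before a round. We have $D(\ba^\star)\le D(\ba)+2\cdot\mathbf 1[\ba^\star\ne\ba]$. Given $(a_i,s_i)$, the mean of $D(\ba)$ is nonpositive if $a_i$ is a best response. Otherwise it is at most $1$, and the agent deviates with probability at least $1/2$. So $\E D(\ba)\le2\Pr(\ba^\star\ne\ba)$ and $\E D(\ba^\star)\le4\Pr(\ba^\star\ne\ba)$. Sum over the rounds. \qed

\section{Omitted proofs from Section~\ref{sec:arbitrary}}
\label{app:arbitrary}
\subsection{Proof of Lemma~\ref{lem:cutter}}
We use Gr\"unbaum's theorem~\cite{Grunbaum}: a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. Volumes are taken in the affine hull of $P$.

Let $P^{(s)}=\{\lambda\in P:v_r(\lambda)\ge0\text{ for all }r\le s\}$. The cutter proposes the centroid of $P^{(s-1)}$ as $\lambda_s$, and it returns as soon as a suitable convex combination exists. Suppose none exists after $s\ge1$ answers. By the minimax theorem, some $\lambda^*\in P$ has $v_r(\lambda^*)>\epsilon$ for all $r\le s$. With $\alpha=\epsilon/(2C)$, it follows that $P^{(s)}\supseteq(1-\alpha)\lambda^*+\alpha P$. Each $v_r$ is nonconstant, since $v_r(\lambda_r)\le0$. So each answer multiplies the volume by at most $1-1/e$. Hence $\alpha^N\le(1-1/e)^s$, which gives $s\le3N\ln(2C/\epsilon)$. \qed

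\subsection{Proof of Theorem~\ref{thm:lower}}
We bound the average of $\Dis$ over a finite family of rules. Divide $[0,1]$ into cells $I_j=[j/T,(j+1)/T)\cap[0,1]$ for $j=0,\dots,T$, and draw independent fair bits $h_j$. Draw $\theta$ uniformly from the multiples of $1/T$ in $[1/3,2/3]$. For large $T$ there are at least $T/4$ of them.

Let $A_1=\{0,1\}^2$ and $A_2=\{0,1\}$. If agent 1 assigns probability $q\in I_j$ to $a_2=1$, it plays $(\mathbf 1[q\ge\theta],h_j)$. Agent 2 plays $1$ exactly when it assigns probability at most $1/2$ to the first coordinate of $a_1$ being $1$. Let $q_t$ be the value of $q$ in round $t$, and let $J$ be the number of distinct cells that $q_1,\dots,q_T$ visit.

On the first visit to a cell $I_j$, the bit $h_j$ is independent of the past and of the recommendation. So agent 1 deviates with probability at least $1/2$, and $\Dis\ge\E J/2$. If we ignore the second coordinate, both agents best respond in $G_\theta$. Lemma~\ref{lem:pennies}, with that coordinate treated as part of the note, gives $\Dis\ge\frac13\E\sum_t|q_t-\theta|$. Together,
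\[
5\Dis\ge\E\Bigl[J+\sum_t|q_t-\theta|\Bigr].
\]

Now fix the bits $h_j$ and all the moderator's randomness, including that used to draw recommendations. The run then depends on $\theta$ only through one bit per newly visited cell. Let $k=\lfloor\frac14\log_2T\rfloor$. The first $k$ cells visited lie in a set of fewer than $2^k$ cells that does not depend on $\theta$. At most $2^k(2\sqrt T+2)\le4T^{3/4}$ values of $\theta$ are within $T^{-1/2}$ of these cells. For large $T$, this is at most half of all values. For every other $\theta$, either $J>k$ or $\sum_t|q_t-\theta|\ge\sqrt T\ge k$. Hence $5\Dis\ge k/2$ on average over the family. \qed

\section{Omitted proofs from Section~\ref{sec:poly}}
\label{app:poly}
\subsection{Proof of Lemma~\ref{lem:tilt}}
Number the opponents of agent $i$ as $1,\dots,n-1$, and let $\omega$ be a profile with $|h(\omega)|=\|h\|_\infty$. Let $H_k$ be obtained by summing the first $k$ coordinates of $h$ against $q_1,\dots,q_k$ and fixing the remaining coordinates at $\omega$. Then $H_0=h(\omega)$ and $H_{n-1}=\ip hq$.

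Fix all entries of the tilt except $r=q_k(\omega_k)$. Then $H_k$ is an affine function of $r$ with slope $H_{k-1}$, and the $R$ possible values of $r$ are spaced $1/(Rm)$ apart. So for any constant $c$, the inequality
\[
|c+H_k|\ge\frac{|H_{k-1}|}{2Rm}
\]
fails for at most one value of $r$. Apply this with $c=0$ for $k<n-1$, and with $c=\ip hy/\eta$ for $k=n-1$. Except with probability $(n-1)/R$, we obtain $|\ip h{y+\eta q}|\ge\eta(2Rm)^{-(n-1)}\|h\|_\infty\ge\eta\gamma\|h\|_\infty$. \qed

\end{document}
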